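# The Complexity of Non-Additive Traffic Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the non-additive traffic equilibrium problem, a route costs its toll plus a function $U$ of its congested travel time. We classify this problem when edge travel times are affine and tolls are polynomially bounded multiples of a common unit. The classification holds for every fixed non-affine $U$ that is convex, strictly increasing and polynomial time computable. With one origin-destination pair, an equilibrium with additive error $\varepsilon$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$. With two pairs the same task is PPAD-complete, even if all routes can be listed in polynomial time, so that the non-additive shortest path subproblem is trivial. With an unbounded number of pairs it is PPAD-complete already for a constant $\varepsilon$ that depends on $U$.

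## 1 Introduction

The traffic equilibrium problem is the basic model of transportation planning. Given a congested network and a demand for each of $k$ origin-destination pairs, it asks for a flow in which every traveller uses a cheapest route. In the classical model the cost of a route is additive over its edges. Equilibria then minimize a convex function [4], and for affine edge costs they can be computed in polynomial time [11].

Travellers, however, do not value time linearly. Gabriel and Bernstein [8] therefore introduced *non-additive* equilibria. In the basic form of their model, a route with toll $c$ and travel time $r$ costs $c+U(r)$. Finding a cheapest route for fixed travel times is the *non-additive shortest path* (NASP) problem. Tsaggouris and Zaroliagis [16] studied NASP for convex $U$, motivated by its role as the main subroutine of equilibrium algorithms. They gave a polynomial algorithm for a relaxation and an exact algorithm that is fast in experiments. Approximation schemes followed [17], and the related resource constrained problem now has a near-linear bicriteria scheme [3]. The question behind this line of work remained: *when the NASP subproblem is easy, can the equilibrium be computed efficiently?*

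Earlier work on the equilibrium problem concerns existence, uniqueness and convergence [8]. Optimization and monotone complementarity formulations are known for a different model, in which money is converted to time and the non-linear function acts on the fixed tolls [2, 12]. The closest hardness result is due to Klimm and Warode [10]. They proved PPAD-hardness for two classes of travellers that have different affine cost functions on the same edges. Hardness is also known when the travel time of an edge depends on the flow on other edges [9]. Neither feature is present here: each edge reacts to its own flow only, and all travellers share the same times, tolls and function $U$. For this model we know of no complexity result other than the weak NP-hardness inherited from NASP, which disappears when tolls are small integers.

In this paper we answer the question. Let travel times be affine, and let $U$ be any fixed convex, strictly increasing, polynomial time computable and non-affine function. For tolls that are polynomially bounded multiples of a common unit, we obtain three results.

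(i) For one pair, an $\varepsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\varepsilon)$ (Theorem 1). This is so although one pair can have exponentially many equilibria with different costs (Theorem 5).

(ii) For two pairs, and $\varepsilon$ given in binary, the problem is PPAD-complete. This holds even on series-parallel networks in which every route has at most 16 edges (Theorem 3).

(iii) For an unbounded number of pairs, the problem is PPAD-complete for a small constant $\varepsilon$ that depends on $U$ (Theorem 4).

Theorem 1 also gives, for every fixed $k$, an algorithm that is polynomial in $1/\varepsilon$ and in the magnitudes of the data and costs. Since affine $U$ yields the classical model, (ii) is a dichotomy within our class: unless PPAD problems are solvable in polynomial time, the affine functions are the only tractable ones.

All results come from one correspondence: an instance with $k$ pairs is a $k$-dimensional Brouwer problem. In one direction we take a fixed point over the $k$ equilibrium costs, in the spirit of Negishi's method for markets [14]. In the other direction we make a network evaluate a circuit, using convexity twice. It makes every unintended combination of edges expensive. It also allows a delay *common* to two routes to move traffic between them, so that a tiny flow can steer a large one. The idea of evaluating a circuit inside a convex program through geometrically separated scales appears in Mehta's work on bimatrix games of constant rank [13]. The contrast between (i) and (ii) parallels the one between those games and games of rank one [1].

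## 2 Preliminaries and Problem Formulation

Let $G=(V,E)$ be a digraph with $n$ nodes and $m$ edges, where parallel edges are allowed. Edge $e$ has a toll $c_e$ and a travel time $r_e(x)=a_ex+b_e$ at flow $x$. Pair $i$, for $1\le i\le k$, has an origin $s_i$, a destination $t_i$ and a demand $d_i>0$. All data are non-negative rationals. The *routes* of pair $i$ are the simple $s_i$-$t_i$ paths, and they form a non-empty set $P_i$.

A *flow* $f$ assigns amounts $f_p\ge0$ to the routes, with $\sum_{p\in P_i}f_p=d_i$. Route $p$ is *used* if $f_p>0$. We write $f_e$ for the total flow on $e$ and set

$$c(p)=\sum_{e\in p}c_e,\qquad r_p(f)=\sum_{e\in p}r_e(f_e),\qquad \mathrm{cost}_p(f)=c(p)+U(r_p(f)).$$

The flow is an *$\varepsilon$-equilibrium* if every used route costs at most $\varepsilon$ more than any route of the same pair. An *equilibrium* is a $0$-equilibrium.

We call $U:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ *admissible* if it is convex and strictly increasing, and if $U(r)$ can be approximated within $2^{-j}$ in time polynomial in $j$ and the size of the rational $r$. The function $U(r)=r^2$ is an example. An instance has *toll range* $C$ if all tolls belong to $\{0,\gamma,\dots,C\gamma\}$ for a given rational $\gamma>0$.

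For a fixed admissible $U$, the problem $\mathrm{NATE}(U)$ is as follows. Given an instance, its toll range in unary, and a rational $\varepsilon\in(0,1]$ in binary, find an $\varepsilon$-equilibrium.

Throughout, $v_+=\max\{v,0\}$ and $\|\cdot\|$ is the maximum norm. A point $x$ is *$\xi$-almost fixed* by $F$ if $\|F(x)-x\|\le\xi$. For the class PPAD see [15]. We use four known results.

**(F1)** Convex quadratic programs with rational data can be solved exactly in polynomial time [11].

**(F2)** Suppose that a map of a rational box to itself can be evaluated exactly in polynomial time at rational points, and has a Lipschitz constant with polynomially many bits. Then finding a $\xi$-almost fixed point, with $\xi$ in binary, is in PPAD [7].

**(F3)** It is PPAD-hard to find a fixed point of a map $[0,1]^2\to[0,1]^2$ given by a circuit with rational constants, additions, maxima and multiplications by rational constants ([13], building on [5]).

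**(F4)** The following problem, Pure-Circuit, is PPAD-hard [6]. There are variables and gates, and each variable is an output of exactly one gate. We must assign values in $\{0,1,\bot\}$ that satisfy all gates, which are of two kinds.

- NOR has inputs $u,v$ and output $w$. It requires $w=1$ if $u=v=0$, and $w=0$ if $u=1$ or $v=1$.
- PURIFY has input $u$ and outputs $v,w$. It requires that at least one output is in $\{0,1\}$, and that $v=w=u$ if $u\in\{0,1\}$.

## 3 A Fixed Point Formulation and its Solution

If the equilibrium cost of a pair were known, we could convert the toll of each of its routes into a time allowance. What remained would be a convex program. We therefore search over the $k$ equilibrium costs.

We first make the conversion Lipschitz. Let

$$d=\sum_i d_i,\qquad a=\max\{1,\max_e a_e\},\qquad R=1+\sum_e r_e(d),\qquad \zeta=\frac{\varepsilon}{2R}.$$

Every route takes time at most $R$. Choose an integer $L$ with $U(R+1)+1\le L\le U(R+1)+3$, and define on the whole real line

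$$\tilde U(r)=U(\min\{r_+,R\})+\zeta r .$$

By the convexity of $U$, all difference quotients of $\tilde U$ lie in $[\zeta,L]$. Its inverse $T$ is thus increasing and $(1/\zeta)$-Lipschitz, and can be approximated by bisection. Since $0\le\tilde U-U\le\varepsilon/2$ on $[0,R]$, it suffices to find an $\varepsilon/2$-equilibrium for $\tilde U$.

### 3.1 The Ingredients

Given a number $\theta_p$ for each route, consider the following convex program over all flows:

$$\min\ \sum_{e}\Big(\tfrac12a_ef_e^2+b_ef_e\Big)-\sum_p\theta_pf_p. \tag{1}$$

A flow is optimal if and only if each used route minimizes $r_p(f)-\theta_p$ within its pair. The first lemma shows that optimal travel times depend continuously on $\theta$.

**Lemma 1** *If $f$ and $f'$ are optimal for $\theta$ and $\theta'$, then $|r_p(f)-r_p(f')|\le n\sqrt{2ad\,\|\theta-\theta'\|}$ for every route $p$.*

**Proof.** Optimality gives $\sum_p(r_p(f)-\theta_p)(f_p-f'_p)\le0$, and likewise with the roles exchanged. Adding the two inequalities yields

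$$\sum_ea_e(f_e-f'_e)^2\le\sum_p(\theta_p-\theta'_p)(f_p-f'_p)\le2d\,\|\theta-\theta'\|.$$

Hence $a_e|f_e-f'_e|\le\sqrt{2ad\,\|\theta-\theta'\|}$ for each edge. Now sum over the edges of $p$. ∎

For $\lambda\in\mathbb R^k$ and $p\in P_i$, let $\theta_p(\lambda)=T(\lambda_i-c(p))$. This is the travel time at which $p$ would cost $\lambda_i$. Let $f^\lambda$ be optimal for $\theta(\lambda)$, and define

$$\Phi_i(\lambda)=\min_{p\in P_i}\ \big[c(p)+\tilde U(r_p(f^\lambda))\big].$$

By Lemma 1, $\Phi$ does not depend on the choice of $f^\lambda$, and

$$\|\Phi(\lambda)-\Phi(\lambda')\|\le Ln\sqrt{2ad\,\|\lambda-\lambda'\|/\zeta}. \tag{2}$$

Moreover, $\Phi$ takes values in $[0,S]^k$, where $S=L+\sum_ec_e$. By Brouwer's theorem it has a fixed point in this box. The next two lemmata show that $\Phi$ can be evaluated and that an almost fixed point is all we need.

**Lemma 2** *For rational $\lambda$ and $\nu>0$, one can compute a flow that is optimal for some $\hat\theta$ with $\|\hat\theta-\theta(\lambda)\|\le\nu$. One can also approximate $\Phi(\lambda)$ within $\nu$. Both take time polynomial in $C$ and in the sizes of the instance, $\varepsilon$, $\lambda$ and $\nu$.*

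**Proof.** For $0\le j\le nC$, compute rationals $\hat\theta_{ij}$ within $\nu$ of $T(\lambda_i-j\gamma)$. The exact values decrease with $j$. Taking running minima therefore makes $\hat\theta_{ij}$ non-increasing in $j$ and preserves the error bound.

Form the expanded graph with nodes $(v,j)$, $0\le j\le nC$. For each edge $e=(u,v)$ it has the copies $(u,j)\to(v,j+c_e/\gamma)$. Pair $i$ sends $d_i$ units from $(s_i,0)$ to the nodes $(t_i,j)$, and a unit ending at $(t_i,j)$ contributes $-\hat\theta_{ij}$ to the objective. With $f_e$ denoting the total flow on the copies of $e$, program (1) becomes a convex quadratic program of polynomial size. We solve it by (F1).

Decompose the solution into paths and cycles, drop the cycles, project the paths to $G$, and shortcut them to routes. No edge flow and no toll increases, so the objective does not increase. Since every flow in $G$ lifts to the expanded graph, the result is optimal for (1).

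For this flow, the cheapest cost of pair $i$ is the minimum over $j$ of $j\gamma+\tilde U(\text{least time from }(s_i,0)\text{ to }(t_i,j))$. By Lemma 1 it is within $Ln\sqrt{2ad\nu}$ of $\Phi_i(\lambda)$. Running the procedure with a suitably smaller $\nu$ gives the second claim. ∎

**Lemma 3** *Let $\xi=\varepsilon\zeta/(12L)$, and let $\nu\le\xi$ satisfy $Ln\sqrt{2ad\nu}\le\xi$. If $\lambda$ is $\xi$-almost fixed by $\Phi$, then the flow $f$ of Lemma 2 is an $\varepsilon$-equilibrium.*

**Proof.** Measure costs with $\tilde U$, and let $p^*$ be a cheapest route of pair $i$ under $f$. Its cost is within $2\xi$ of $\lambda_i$, so $r_{p^*}(f)-\theta_{p^*}(\lambda)\le2\xi/\zeta$. A used route $p\in P_i$ minimizes $r_p(f)-\hat\theta_p$. Therefore

$$r_p(f)-\theta_p(\lambda)\le2\xi/\zeta+2\nu\le4\xi/\zeta,$$

and $p$ costs at most $\lambda_i+4L\xi/\zeta$. This exceeds the cost of $p^*$ by at most $6L\xi/\zeta=\varepsilon/2$. ∎

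### 3.2 The Algorithms

By (2), there is a rational $h\le\xi/8$ such that moving $\lambda$ by at most $h$ moves $\Phi(\lambda)$ by at most $\xi/8$. We may take $1/h$ polynomial in $L,n,a,d,R$ and $1/\varepsilon$. Every point within distance $h$ of a fixed point is $\xi/4$-almost fixed.

For $k=1$ we use bisection. We maintain an interval, initially $[0,S]$, on which $\Phi(\lambda)-\lambda$ is non-negative at the left end and non-positive at the right end. We evaluate this difference at the midpoint with error at most $\xi/4$. If the estimate has absolute value at most $\xi/2$, we stop and apply Lemma 3. Otherwise its sign is correct and we halve the interval. The interval always contains a fixed point, so we stop after $O(\log(S/h))$ steps.

For general $k$ we apply the same test to all points of a grid of mesh at most $h$. Some point passes. Arbitrary tolls can be handled by first rounding them down to multiples of $\varepsilon/(2n)$ and then computing an $\varepsilon/2$-equilibrium.

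Finally, we can use the grid without enumerating it. Approximate $\Phi$ at grid points within $\xi/8$, clip the values to the box, and interpolate linearly on the standard triangulation of each grid cube. An evaluation needs only $k+1$ grid points. The resulting map satisfies the assumptions of (F2) and is within $\xi/4$ of $\Phi$. Its $\xi/2$-almost fixed points can thus be passed to Lemma 3. We have proved the following.

**Theorem 1** *Let $U$ be admissible.*

*(i) For one pair, $\mathrm{NATE}(U)$ is solvable in polynomial time.*

*(ii) For $k$ pairs and arbitrary tolls, an $\varepsilon$-equilibrium can be found in time $(W/\varepsilon)^{O(k)}$ times a polynomial in the input size. Here $W\ge2$ bounds $n$, $m$, $d$, $U(R+1)$ and all $a_e,b_e,c_e$.*

*(iii) $\mathrm{NATE}(U)$ is in PPAD.*

The toll range in (i) cannot be given in binary unless P = NP. To see this, let $U(r)=r^2$ and take a Subset Sum instance with items $w_j$ and target $w$. Form a chain in which step $j$ offers the (toll, time) options $(2ww_j,0)$ and $(0,w_j)$. A route of time $r$ then costs $(r-w)^2$ plus a constant.

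## 4 The Reduction

From now on $U$ is admissible and not affine, and hidden constants may depend on $U$.

An *additive circuit* is built from inputs and rational constants by the operations $v+v'$, $-v$ and $v_+$. It can compute maxima and minima, and it can multiply by a positive integer $N$ with $O(\log N)$ gates. We are given a map $F:[0,1]^k\to[0,1]^k$, an integer $K\ge1$, and an additive circuit for

$$g(x)=K\,(x-F(x)).$$

We construct an instance with $k$ pairs whose approximate equilibria yield points with $\|g(x)\|\le1$. The construction has an integer parameter $\Delta\ge3$, and we set $Z=2\Delta^{14}$.

### 4.1 Units of Time and Money

Fix rationals $0<\alpha_0<\alpha_1$ such that $U$ is not affine on $[\alpha_0,\alpha_1]$. Fix also an integer $\Lambda\ge1$ such that the difference quotients of $U$ are at most $\Lambda$ on $[0,3\alpha_1]$ and at least $1/\Lambda$ on $[\alpha_0/2,\infty)$. Such a $\Lambda$ exists because $U$ is convex and strictly increasing.

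The next lemma supplies a time unit $\rho$ and its price $\Gamma$. Part (i) says that exactly two travel times are optimal when time is traded at this price. Part (ii) says that a common delay breaks the tie between them.

**Lemma 4** *In time polynomial in $Z$ one can find positive rationals $\tau,\rho,\mu$ with*

$$[\tau,\tau+\rho]\subseteq[\alpha_0,\alpha_1],\qquad \Omega(1/Z)\le\rho\le\frac{\alpha_0}{2Z},\qquad \Omega(\rho^2)\le\mu\le\frac{\Lambda\rho}4$$

*and the following properties. Let $\Gamma=U(\tau+\rho)-U(\tau)$ and $\psi(u)=U(\tau+\rho+u)-U(\tau+u)-\Gamma$. Then:*

*(i) $U(\tau+z\rho)-z\Gamma\ge U(\tau)+2\mu$ for all integers $z\notin\{0,1\}$ with $|z|\le Z$;*

*(ii) $\psi(u)\ge4\mu u/\rho$ and $-\Lambda u\le\psi(-u)\le-4\mu u/\rho$ for $0\le u\le\rho/2$.*

**Proof.** Define the *defect* of an interval as the average of $U$ at its ends minus the value of $U$ at its midpoint. The defect of $[\alpha_0,\alpha_1]$ is at least some fixed rational $\mu_0>0$. The defect of any interval equals the defects of its left and right halves plus twice that of its middle half. One of these three intervals therefore has at least a quarter of the defect.

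Let $j\ge0$ be least such that $\rho=(\alpha_1-\alpha_0)2^{-j}\le\alpha_0/(2Z)$, and let $\mu=\mu_04^{-j}/2$. There are $O(Z)$ subintervals of length $\rho$ with left end in $\alpha_0+(\rho/2)\mathbb Z$, and one of them has defect at least $2\mu$. Estimating all their defects within $\mu/2$, we find an interval $[\tau,\tau+\rho]$ of defect at least $\mu$. Its defect is at most $\frac12(U(\tau+\rho)-U(\tau+\rho/2))\le\Lambda\rho/4$.

The convex function $H(r)=U(r)-U(\tau)-\Gamma(r-\tau)/\rho$ vanishes at both ends of this interval and is at most $-\mu$ at its midpoint. Hence $H\ge2\mu u/\rho$ at distance $u$ outside the interval, which gives (i). Similarly, $H\le-2\mu u/\rho$ inside the interval at distance $u\le\rho/2$ from an end. Since $\psi(u)=H(\tau+\rho+u)-H(\tau+u)$, the two bounds in (ii) that involve $\mu$ follow. Lastly, $\psi(-u)\ge U(\tau+\rho-u)-U(\tau+\rho)\ge-\Lambda u$. ∎

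We set

$$\sigma=\frac{\mu}{4\Lambda}\le\frac{\rho}{16},\qquad A=\Big\lceil\frac{\Lambda\rho}{2\mu}\Big\rceil .$$

Then $2\le A=O(Z)$ and $4\mu A/\rho\ge2\Lambda$.

### 4.2 Rewriting the Circuit

A route attracts flow until its slack in travel time is used up. This suggests the following kind of circuit. A *slack circuit* has input nodes $1,\dots,k$ with values $y_i\ge0$. Each other node $q$ is a gate that computes

$$y_q=\Big(\beta_q-\sum_{q'\in I(q)}y_{q'}\Big)_+ , \tag{3}$$

where $\beta_q\ge0$ is rational and $I(q)$ is a set of at most two earlier nodes. Every node is read by at most two gates. There are $k$ distinct output gates $o_1,\dots,o_k$, which no gate reads.

Extend the given additive circuit by $O(k\log A)$ gates so that it computes $2Ag$. Let the integer $B_0\ge1$ bound the absolute values of all its nodes on $[0,1]^k$. It suffices to take $2^{\text{depth}}$ times an integer bound on the inputs and constants. We represent a value $v$ by a node of value $B_0+v$, as follows.

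- A constant is a gate that reads nothing.
- If $y$ and $y'$ represent $v$ and $v'$, then $(2B_0-y)_+$ represents $-v$, and $(3B_0-y-y')_+$ represents $-(v+v')$.
- If $y$ represents $-v$, then $(B_0-(B_0-y)_+)_+$ represents $-v_+$.
- The node $(B_0+1-(1-y_i)_+)_+$ represents $x_i=\min\{y_i,1\}$.

Two negations copy a node. Trees of copies provide distinct operands, fan-out two and unread outputs. With a constant factor increase in size, we obtain a slack circuit whose outputs on any $y_1,\dots,y_k\ge0$ are

$$B_0+2A\,g_i(x),\qquad\text{where } x_j=\min\{y_j,1\}\text{ for all } j. \tag{4}$$

Inputs have depth $\ell(i)=0$. The depth $\ell(q)$ of a gate is one more than the largest depth in $I(q)$, or $1$ if $I(q)$ is empty. Let $D$ be the maximum depth. Distribute the gates evenly among the $k$ pairs, and let $M$ be the largest number that a pair receives. Define

$$B=\max\{3B_0,A\},\qquad B_1=3\Lambda^2B,\qquad \eta=\frac1{2^{D+1}(M+3)KB_1},$$

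$$\delta=\sigma\eta^{D+2},\qquad \varepsilon=\min\{1,\eta\delta/\Lambda\}.$$

Note that $\beta_q\le B$, $B\delta\le\sigma$ and $\varepsilon<\delta\le\sigma$. The toll unit is a rational $\gamma$ with $\Gamma\le\gamma\le\Gamma+\varepsilon/Z$.

### 4.3 The Network

All pairs have demand $1$ and the same destination $t$. Only two kinds of edges have flow dependent times. Pair $i$ has a toll-free *ramp* $(s_i,s'_i)$ with travel time $\sigma x$. Node $q$ of the slack circuit has a *signal edge* $e_q$ with slope $\delta/\eta^{\ell(q)+1}$.

Pair $i$ has the following *designated* routes, including one gate route for each gate assigned to it.

| Route | Signal edges | Uses the ramp | Type $\chi$ | Offset $\omega$ |
|---|---|---|---|---|
| base | none | yes | 0 | $\delta A-\sigma$ |
| gate $q$ | $e_q$ and all $e_{q'}$ with $q'\in I(q)$ | yes | 0 | $\delta A-\sigma-\delta\beta_q$ |
| bypass | $e_{o_i}$ | no | 0 | $-\delta B_0$ |
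| sensor | $e_i$ | yes | 1 | $\delta A-\sigma$ |

All offsets lie in $[-2\sigma,0]$. We call the designated routes of type 0 *plain*.

**The core.** A signal edge lies on at most three designated routes, each of which has at most three signal edges. We can thus colour the signal edges greedily with $0,\dots,6$ so that no designated route repeats a colour.

The core has node levels $0,\dots,14$, and $t$ is the only node of level 14. A signal edge of colour $j$ joins two new nodes at levels $2j$ and $2j+1$. For each designated route, we complete its signal edges to a path through all levels, using private edges of slope zero and private nodes. Every core node then has out-degree at most $3\le\Delta$.

If $\Delta$ is at least the number of designated routes, we may also merge all nodes of each level into one. Out-degrees are again at most $\Delta$. We call this the *merged* variant, and everything below applies to both variants.

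**The entries.** Each designated route $p$ receives a private *entry edge* of slope zero that leads to the start of its core path. This edge leaves $s_i$ if $p$ is the bypass, and $s'_i$ otherwise. The network has no further edges, so every route has at most 16 edges. Routes that are not designated are called *stray*.

**Tolls and free-flow times.** Give the edges leaving each core node distinct digits from $\{0,\dots,\Delta-1\}$. A core edge with digit $w$ that leaves level $j$ gets the label $z(e)=2w\Delta^j$ and the free-flow time $b_e=\rho z(e)$.

Let $z_p\in[0,Z-2]$ be the sum of the labels on the core path of a designated route $p$. The entry edge of $p$ gets

$$z(e)=\chi_p-z_p,\qquad b_e=\tau+\rho z(e)+\omega_p\ \ge\ \alpha_0/2-2\sigma\ \ge\ 0.$$

Every core or entry edge has toll $\gamma(Z-z(e))$, so the toll range is $2Z$.

Every route has exactly 15 labelled edges. If its labels sum to $z$, then $|z|\le Z$ and its toll is $15Z\gamma-z\gamma$. We drop the common term $15Z\gamma$ when comparing costs. A designated route $p$ has $z=\chi_p$. The next lemma lets us ignore all other routes.

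**Lemma 5** *Under every flow, a stray route of pair $i$ costs more than the base route of pair $i$ plus $\varepsilon$.*

**Proof.** Suppose that the stray route uses the entry edge of $p$. Its core path starts at the same node as that of $p$ but differs from it, so the two digit sequences differ. The two label sums therefore differ by a non-zero even integer, and the sum $z$ of the stray route is not in $\{0,1\}$.

Its travel time is at least $\tau+z\rho-2\sigma$. By Lemma 4(i), its cost is at least

$$U(\tau+z\rho)-2\Lambda\sigma-z\Gamma-\varepsilon\ \ge\ U(\tau)+2\mu-2\Lambda\sigma-\varepsilon .$$

The ramp carries at most one unit, so the base route takes time at most $\tau+\sigma$ and costs at most $U(\tau)+\Lambda\sigma$. The claim follows from $3\Lambda\sigma+2\varepsilon\le5\mu/4<2\mu$. ∎

### 4.4 Recovering a Fixed Point

Consider a flow that uses only designated routes. From now on, $y_q$ denotes the *signal* $f_{e_q}/\eta^{\ell(q)+1}$, so that the congestion delay on $e_q$ is $\delta y_q$. Let

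$$x_i=\min\{y_i,1\},\qquad v_i=A-\frac{\sigma}{\delta}\cdot(\text{flow on the bypass of pair } i).$$

Then $v_i\le A$ and $|\delta v_i|\le\sigma\le\rho/2$. The designated routes of pair $i$ have the following travel times, all at least $\alpha_0/2$:

$$
\begin{aligned}
\text{base:}\quad&\tau+\delta v_i,\\
\text{gate } q:\quad&\tau+\delta\Big(v_i+y_q+\sum_{q'\in I(q)}y_{q'}-\beta_q\Big),\\
\text{bypass:}\quad&\tau+\delta\,(y_{o_i}-B_0),\\
\text{sensor:}\quad&\tau+\rho+\delta\,(v_i+y_i).
\end{aligned}\tag{5}
$$

The cost of the sensor route minus that of the base route is

$$\mathrm{gap}_i=U(\tau+\rho+\delta v_i+\delta y_i)-U(\tau+\delta v_i)-\gamma. \tag{6}$$

We call a flow *balanced* if it satisfies three conditions:

- (a) It uses only designated routes.
- (b) Every used plain route takes at most $\eta\delta$ more time than any plain route of its pair.
- (c) Every sensor route carries at most $B_1\eta$.

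If the bypass of pair $i$ is unused, then $v_i=A$. If it is used, then (a), (b) and (5) give

$$v_i\ge y_{o_i}-B_0-\eta. \tag{7}$$

In both cases $v_i\ge-2B$.

**Lemma 6** *Every $\varepsilon$-equilibrium is balanced.*

**Proof.** Condition (a) follows from Lemma 5. Plain routes have equal tolls, so a cost difference of at most $\varepsilon$ means a time difference of at most $\Lambda\varepsilon\le\eta\delta$. This is (b).

If the sensor route of pair $i$ is used, then (6), Lemma 4(ii) and $v_i\ge-2B$ give

$$\varepsilon\ \ge\ \mathrm{gap}_i\ \ge\ \psi(\delta v_i)+\delta y_i/\Lambda-\varepsilon\ \ge\ -2\Lambda B\delta+\delta y_i/\Lambda-\varepsilon .$$

Hence $y_i\le2\Lambda^2B+2\eta\le B_1$. The route carries at most $f_{e_i}=\eta y_i$, which proves (c). ∎

We next show that a balanced flow evaluates the circuit. The routes that read a signal edge carry too little flow to disturb it.

**Lemma 7** *In a balanced flow, the following hold for every pair $i$. (i) The base route is used. (ii) If the sensor route is unused, then $y_i\le1/K$. (iii) $|y_{o_i}-B_0-2Ag_i(x)|\le1$.*

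**Proof.** (i) If the route of gate $q$ is used, comparing it with the base route gives $y_q\le\beta_q+\eta\le B_1$. So it carries at most $B_1\eta^{\ell(q)+1}$. The bypass carries $(A-v_i)\delta/\sigma\le3B\eta^{D+2}\le B_1\eta^{D+2}$. Together with (c), the routes of pair $i$ other than the base carry at most $(M+2)B_1\eta<1$.

(ii) Call the sensor or gate route of node $q$ the *owner* of $e_q$. At most two other designated routes contain $e_q$, and each is a bypass or the route of a deeper gate. By the bounds just proved, together they contribute at most $2B_1\eta$ to $y_q$. If the owner is unused, we thus have $y_q\le2B_1\eta\le1/K$.

(iii) For a gate $q$, let $w=\beta_q-\sum_{q'\in I(q)}y_{q'}$. Since the base route of its pair is used, (b) gives $y_q\ge w-\eta$. Also $y_q\ge0$. If the owner of $e_q$ is used, then $y_q\le w+\eta$, and otherwise $y_q\le2B_1\eta$. In all cases $|y_q-w_+|\le2B_1\eta$.

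So the signals satisfy (3) up to an error of $2B_1\eta$ at each gate. By induction, a signal of depth $j$ is within $(2^j-1)\,2B_1\eta$ of the exact value of its node on the inputs $y_1,\dots,y_k$. This error is at most $2^{D+1}B_1\eta\le1$, and (4) completes the proof. ∎

The last lemma closes the loop. The output controls the bypass, the bypass controls the delay on the ramp, and this delay controls the sensor.

**Lemma 8** *In a balanced flow, $g_i(x)>1$ implies $\mathrm{gap}_i>\varepsilon$, and $g_i(x)<-1$ implies $\mathrm{gap}_i<-\varepsilon$.*

**Proof.** Let $g_i(x)>1$. By Lemma 7(iii), $y_{o_i}-B_0>2A-1$. If the bypass were used, (7) would give $v_i>2A-2\ge A$, which is impossible. So $v_i=A$, and Lemma 4(ii) yields

$$\mathrm{gap}_i\ \ge\ \psi(\delta A)-\varepsilon\ \ge\ 2\Lambda\delta-\varepsilon\ >\ \varepsilon .$$

Let $g_i(x)<-1$. Then $x_i<F_i(x)\le1$, and so $y_i<1$. The base route is used. Comparing it with the bypass gives $v_i\le y_{o_i}-B_0+\eta<-2A+2\le-A$. Lemma 4(ii) now yields

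$$\mathrm{gap}_i\ \le\ \psi(\delta v_i)+\Lambda\delta y_i\ \le\ -2\Lambda\delta+\Lambda\delta\ <\ -\varepsilon .$$

∎

Now take an $\varepsilon$-equilibrium, which is balanced by Lemma 6. If $g_i(x)>1$, then the sensor route is unused by Lemma 8. Lemma 7(ii) gives $g_i(x)\le Kx_i\le1$, a contradiction. If $g_i(x)<-1$, then the base route is unused by Lemma 8, contradicting Lemma 7(i). Hence $\|g(x)\|\le1$. All numbers in the construction have polynomially many bits, and we arrive at the following.

**Theorem 2** *Let $U$ be admissible and not affine, let $F$ map $[0,1]^k$ to itself, and let an integer $K\ge1$ and an additive circuit for $K(x-F(x))$ be given. The above instance with $k$ pairs and toll range $4\Delta^{14}$, together with $\varepsilon$, can be computed in time polynomial in $\Delta$, $\log K$ and the size of the circuit. In every $\varepsilon$-equilibrium, the point with coordinates $x_i=\min\{f_{e_i}/\eta,1\}$ is $1/K$-almost fixed by $F$.*

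## 5 Consequences

### 5.1 Two Pairs

We call a network with a common destination *series-parallel* if joining a new source to its origins makes it a two-terminal series-parallel digraph.

**Theorem 3** *Let $U$ be admissible and not affine. Then $\mathrm{NATE}(U)$ is PPAD-complete for two pairs with unit demands and a common destination, on acyclic networks whose routes have at most 16 edges. One may require in addition either that the toll range is an absolute constant, or that the network is series-parallel.*

**Proof.** Membership is Theorem 1(iii). For hardness, let $F$ be as in (F3).

We first note that a $1/K$-almost fixed point $x$ suffices, if $\log K$ is a sufficiently large polynomial in the size of $F$. Record which argument is larger at each maximum gate on input $x$. These choices define a polytope in $[0,1]^2$ that contains $x$ and on which $F$ is affine. Minimizing $\|F(x')-x'\|$ over it is a linear program whose size is bounded independently of $x$. Its optimum is at most $1/K$ and has denominator less than $K$. The optimum is therefore zero, and solving the program gives an exact fixed point.

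Next we remove fractional multipliers. Number the non-input nodes of the circuit $1,\dots,N$ in topological order. Let $Q$ be a common multiple of the denominators of all multipliers, large enough that $K=Q^N$ meets the above requirement. Replace the value of node $j$ by $Q^j$ times that value. Since all operations are positively homogeneous, the new values can be computed with integer multipliers only. This gives an additive circuit of polynomial size for $K(x-F(x))$.

Theorem 2 with $\Delta=3$ now proves hardness with toll range $4\cdot3^{14}$.

For the second restriction we use the merged variant. The number of designated routes is at most $N_0+O(\log\Delta)$, where $N_0$ is polynomial and independent of $\Delta$. Some $\Delta=O(N_0)$ is thus large enough, and the toll range is polynomial. The core is a chain of 14 bundles of parallel edges. Each origin reaches its first node through one entry edge, in parallel with the ramp followed by a bundle of entry edges. This network is series-parallel. ∎

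These networks have polynomially many routes, so NASP can be solved on them by enumeration. No improvement to the shortest path subroutine can therefore remove the hardness.

### 5.2 Constant Error

In Theorem 3 the error $\varepsilon$ is exponentially small. When the number of pairs may grow, shallow circuits suffice and the error becomes constant.

**Theorem 4** *For every admissible non-affine $U$ there is a constant $\varepsilon_U>0$ such that $\mathrm{NATE}(U)$ with $\varepsilon=\varepsilon_U$ is PPAD-complete. This holds with unit demands, a common destination, constant toll range and routes of at most 16 edges.*

**Proof.** Take a Pure-Circuit instance with $k$ variables. We may assume that each variable is read by at most one gate. Indeed, a variable can be distributed through a tree of PURIFY gates. If its value is in $\{0,1\}$ then all copies equal it, so the original constraints remain enforced.

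Let $\langle v\rangle=\min\{v_+,1\}$. For a NOR gate and a PURIFY gate, respectively, set

$$F_w(x)=\langle3-4x_u-4x_v\rangle,\qquad\text{and}\qquad F_v(x)=\langle4x_u-1\rangle,\quad F_w(x)=\langle4x_u-2\rangle .$$

Let $x$ be $1/8$-almost fixed. Read a coordinate as $0$ if it is at most $1/8$, as $1$ if it is at least $7/8$, and as $\bot$ otherwise. Whenever $F_w(x)\in\{0,1\}$, variable $w$ is read as $F_w(x)$.

At a NOR gate, two inputs read as $0$ give $F_w=1$, and an input read as $1$ gives $F_w=0$. At a PURIFY gate, an input read as $0$ or $1$ makes both $F_v$ and $F_w$ equal to that value. Moreover, $F_v=1$ if $x_u\ge1/2$, and $F_w=0$ otherwise. All gates are therefore satisfied.

Apply Theorem 2 with $K=8$ and $\Delta=3$. The additive circuit has $O(k)$ gates, and its depth, fan-out and constants are bounded. Hence $D$, $B$ and $M$ are bounded by constants, and $\varepsilon$ is bounded below by a constant $\varepsilon_U>0$. Hardness follows from (F4), and membership from Theorem 1(iii). ∎

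In these instances the full cost of a base route is bounded by a constant. So it is also PPAD-hard to find a flow whose used routes are cheapest up to a sufficiently small constant relative error.

### 5.3 Many Equilibria for One Pair

Finally, we show that the tractability of one pair does not come from uniqueness of the equilibrium cost.

**Theorem 5** *Let $U$ be admissible and not affine. For every $N\ge2$ there is an instance with one pair, $O(N)$ edges and constant toll range that has at least $2^{N-1}$ equilibria with pairwise different costs.*

**Proof.** Use the construction with $k=1$, $K=8$ and $\Delta=3$, where $F$ is the $N$-th iterate of the tent map $x\mapsto2x-2(2x-1)_+$. Then $F(j2^{-N})$ is $0$ for even $j$ and $1$ for odd $j$. At the points $j2^{-N}$ of $[1/4,3/4]$, the function $g$ is thus alternately at least $2$ and at most $-2$.

For $\phi\in[0,\eta]$, send $\phi$ along the sensor route. Distribute the remaining demand over the plain routes so as to minimize $\sum_e(\frac12a_ef_e^2+b_ef_e)$. Every used plain route is then a fastest plain route, so the flow is balanced. The flows on edges of positive slope are unique by strict convexity, and hence continuous in $\phi$ by compactness. So $y_1$ and $\mathrm{gap}_1$ are continuous in $\phi$.

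At $\phi=0$ we have $y_1\le1/8$ by Lemma 7(ii), and at $\phi=\eta$ we have $y_1\ge1$. Consequently $y_1$ crosses each of the $2^{N-1}$ intervals $[j2^{-N},(j+1)2^{-N}]$ contained in $[1/4,3/4]$. By Lemma 8, $\mathrm{gap}_1$ changes sign during each crossing. It therefore vanishes for some $\phi$ with $y_1$ in the interior of that interval. By Lemma 5, this flow is an equilibrium.

Suppose that two of these equilibria had the same cost. Since $U$ is strictly increasing, their base routes would have equal times, and so would their sensor routes. By (5) they would have the same $y_1$, a contradiction. ∎
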